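\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Locking under Degree Refinement in Penalty-Barrier Finite Elements:
Sharp Orders for Scalar Control-Affine Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neuenhofen's penalty-barrier finite element method for optimal control uses polynomials of degree $d$ and the penalty parameter $\omega=h^{d/2}$. We ask what it computes when the meshes are fixed, $h<1$, and $d$ grows. We treat polynomial dynamics with an initial condition and a non-negative cost, exact integration, and global minimizers.

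For scalar dynamics $\dot y=p(y)+q(y)z$ the answer depends on the number of distinct \emph{complex} zeros of $q$. Consider tracking problems whose optimal controls fill a small ball in $C^s$ and whose states avoid these zeros. The worst-case error has the exact order $d^{-s}$ if $q$ has no zero, $(\log d)^{-s}$ if it has one, and $1$ if it has two or more. We also find the exact order for every $\omega$ between $e^{-Kd}$ and $d^{-4s}$, with $K$ fixed.

For all polynomial dynamics with a bounded optimal control, optimality gap and residual tend to zero if $\omega\to0$ and $\log(1/\omega)=o(d)$. The last condition is necessary if $q$ has at least two distinct zeros, the cost is convex and coercive in the control, and no optimal state is analytic on all mesh cells. It remains necessary in every higher dimension for affine $p$ and generic $q$ of degree at least two.
\end{abstract}

\section{Introduction}

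\paragraph{Problem statement}
Let $\Omega=(-1,1)$ and $\cX=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$. We study the problem
\begin{equation}\label{eq:ocp}
\begin{aligned}
&\min_{x=(y,z)\in\cX} && F(x)=\int_\Omega f\big(y(t),z(t),t\big)\dd t\\
&\text{s.t.} && \dot y=g(y,z),\qquad y(-1)=y_0,\qquad z\ge0 .
\end{aligned}
\end{equation}
Here $f\ge0$ is continuous on $\R^{n_y}\times\R^{n_z}\times\overline\Omega$, and $g$ is a real polynomial map of degree at most $k$, where $k\ge1$. The squared residual is
\[
r(x)=\|\dot y-g(y,z)\|_{L^2(\Omega)}^2+|y(-1)-y_0|^2 .
\]
Fix a mesh for each component of $x$. The closed intervals of the common refinement are called \emph{cells}. Let $\cX_d\subset\cX$ be the space of piecewise polynomials of degree at most $d$ on these meshes. The method of Neuenhofen \cite{N17} minimizes
\begin{equation}\label{eq:method}
F_{\omega,\tau}(x)=F(x)+\frac\omega2\|x\|_\cX^2+\frac{r(x)}{2\omega}
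-\tau\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}(t)\dd t
\end{equation}
over $x\in\cX_d$ with $z\ge0$. We write $x_d=(y_d,z_d)$ for any global minimizer.

\paragraph{Raising the degree}
In \cite{N17} the parameters are $\omega=h^{d/2}$ and $\tau=h^d$, where $h$ is the mesh size. The analysis there concerns $h\to0$ and $d\le30$, and it ends with the question whether larger degrees are stable. The bound $30$ comes from a polynomial inequality that is in fact classical for all $d$; see (P1) below.

Large degrees raise a second issue. On a fixed mesh with $h<1$, the rule $\omega=h^{d/2}$ asks for an exponentially small residual. Are polynomials with such a residual still flexible enough to approximate an optimal control? More generally, how much of the resolution of $\cX_d$ is left for a given $\omega$?

\paragraph{Earlier work}
Integral penalties for the dynamics go back to Balakrishnan \cite{Bal}. For regulator problems, Chen, Mills, Sun and Yost \cite{CMSY} characterized by an angle condition when the penalty parameter and the mesh size enter the error bounds independently. Neuenhofen and Kerrigan \cite{NK18,NK20a} proved convergence of a penalty-barrier method under weak assumptions, for fixed degree and $h\to0$. They also gave an example in which enforcing a zero residual leaves only the zero function \cite{NK20b}.

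Rates for $d\to\infty$ are known for collocation. Kang \cite{Kang} treats feedback linearizable systems, and Hager, Liu, Mohapatra, Rao and Wang \cite{HLMRW} treat control-constrained problems under a coercivity condition. In these schemes the discrete dynamics are imposed at finitely many points.

Loss of accuracy through a strong penalty is called locking \cite{BS}. In nearly incompressible elasticity, where the constraint is linear, raising the degree is a remedy \cite{Vog}. We show that for non-linear dynamics it need not be one. We know of no earlier sharp orders or thresholds for \eqref{eq:method} as $d\to\infty$.

\paragraph{Scope of the paper}
Put $L=\log(1/\omega)$ and let $0<\tau\le\omega$. Our main result, Theorem~\ref{thm:main}, classifies all scalar systems $\dot y=p(y)+q(y)z$ with polynomials $p$ and $q\not\equiv0$. It concerns tracking problems with optimal controls in a small $C^s$-ball, whose states avoid the zeros of $q$. For large $d$ and $4s\log d\le L\le Kd$, the worst-case error has the exact order $N^{-s}$, with the following \emph{effective degree} $N$.
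\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
distinct zeros of $q$ in $\C$ & example & $N$ & $N$ for $\omega=h^{d/2}$\\
\hline
$0$ & $\dot y=z$ & $d$ & $d$\\
$1$ & $\dot y=(1+y)z$ & $\frac dL\log d$ & $\Theta(\log d)$\\
$\ge2$ & $\dot y=(1+y^2)z$ & $\frac dL\log\big(2+\frac dL\big)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{center}
Near $y=0$ the three examples differ only by a real change of the state variable. The method distinguishes them because a small polynomial residual stays small at complex times, where Picard's theorem restricts the solutions.

The last row is the worst case over all polynomial dynamics. In every dimension $n_y\ge2$ it is attained by single-input systems with affine $p$ and generic $q$ of degree at least two. For these systems and those of the last row we also treat general costs that are convex and coercive in $z$ and have a bounded optimal control. Unless some optimal state is analytic on all cells, the optimality gap closes as $\omega\to0$ if and only if $L=o(d)$ (Theorem~\ref{thm:threshold}).

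As in the analysis of \cite{N17}, all integrals are exact. We do not treat quadrature rules that under-integrate $r$.

\paragraph{Structure}
Section~2 fixes assumptions and parameters. Section~3 proves convergence and the upper bounds. Section~4 continues the residual to complex times and derives the threshold. Section~5 proves the matching lower bounds.

\section{Assumptions and parameters}

\paragraph{Classes of dynamics}
A system is \emph{single-input} if $n_z=1$ and $g(y,z)=p(y)+q(y)z$ with $q\not\equiv0$. It is \emph{scalar} if in addition $n_y=1$. In that case $\nu$ is the number of distinct complex zeros of $q$.

For $n_y\ge2$ we need a genericity condition. Let $m=\deg q\ge2$. Complex projective space $\PP^{n_y}$ is covered by $\C^{n_y}$ and, for $i=1,\dots,n_y$, the charts with coordinates $1/y_{[i]}$ and $y_{[l]}/y_{[i]}$, $l\ne i$. Put $X_0=q$. Let $X_i$ be the vector field $y_{[i]}^{1-m}q$ written in the $i$th chart, where it is polynomial. We call $q$ \emph{non-degenerate} if each $X_i$ has an invertible Jacobian at each of its complex zeros.

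The degenerate fields form an algebraic subset of the coefficient space, because $\PP^{n_y}$ is projective. This subset is proper: for $q_{[l]}=y_{[l]}^m-y_{[l]}$, every $X_i$ has this same form. So non-degeneracy holds on an open dense set of real coefficients.

\begin{defn}[Rigid systems]
A single-input system is \emph{rigid} if
\begin{itemize}
\item[(R1)] $n_y=1$ and $\nu\ge2$, with $p$ arbitrary, or
\item[(R2)] $n_y\ge2$, $\deg p\le1$, and $q$ is non-degenerate of degree at least two.
\end{itemize}
\end{defn}

\paragraph{Test problems for the orders}
Fix an integer $s\ge1$ and a constant control $\bar z>0$ whose state $\bar y$ exists on $\overline\Omega$. Let
\[
\cZ=\big\{z\in C^s(\overline\Omega)^{n_z} \,:\, \max_{0\le j\le s}\|(z-\bar z)^{(j)}\|_\infty\le\varrho\big\}.
\]
We fix $\varrho>0$ so small that these controls have a common positive lower bound, and that their states exist on $\overline\Omega$ and stay in one compact set. Whenever a statement about $\cZ$ refers to $\nu$ or to rigidity, we also assume that $q$ does not vanish on this set. This can be arranged if $q(\bar y(t))\ne0$ on $\overline\Omega$.

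For $z^\star\in\cZ$ take $f=|z-z^\star(t)|^2$. Then \eqref{eq:ocp} is solved by $z^\star$ and its state $y^\star$. The worst-case error is
\[
\err=\sup_{z^\star\in\cZ}\ \min\big\{1,\|z_d-z^\star\|_{L^2(\Omega)}\big\}.
\]
Our bounds hold for every choice of the minimizers $x_d$.

\paragraph{Parameters of the method and of the analysis}
Throughout, $0<\tau\le\omega<1$. In statements about $\err$ we fix $K>0$, take $d$ sufficiently large, and assume
\begin{equation}\label{eq:range}
4s\log d\le L\le Kd .
\end{equation}
This includes the parameters of \cite{N17} for each fixed $h<1$. We set
\[
N_0=d,\qquad N_1=\frac dL\log d,\qquad N_2=\frac dL\log\Big(2+\frac dL\Big).
\]
Positive constants $c,C$ may depend on the meshes and on the fixed data of a statement. They never depend on $d,\omega,\tau$ or on $z^\star\in\cZ$. The same applies to $\cO$ and $\Theta$. Under \eqref{eq:range} we have $c\le N_j\le Cd$ for $j=0,1,2$.

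\paragraph{Polynomial inequalities}
Let $E_\delta=\{\cos\theta:|\operatorname{Im}\theta|<\delta\}$ be the Bernstein ellipse of $[-1,1]$, and let $E_\delta(J)$ be its affine image for a compact interval $J$. For bounded $\delta$, it lies within distance $C\delta$ of $J$. We use three classical facts \cite{DL,Tref}.
\begin{itemize}
\item[(P1)] A polynomial $v$ of degree at most $n$ satisfies
\[
\sup_{E_\delta(J)}|v|\le e^{n\delta}\|v\|_{L^\infty(J)},\qquad
\|v\|_{L^\infty(J)}\le\frac{n+1}{\sqrt{|J|}}\,\|v\|_{L^2(J)} .
\]
\item[(P2)] If $v$ is holomorphic and $|v|\le V$ on $E_\delta(J)$, then its Chebyshev partial sum $\Pi_nv$ satisfies
\[
\|v-\Pi_nv\|_{C^1(J)}\le C_J\,V\delta^{-3}e^{-n\delta/2}.
\]
Indeed, the $j$th term of the series has $C^1$-norm at most $C_JVj^2e^{-j\delta}$.
\item[(P3)] For $v\in C^s(\overline\Omega)$ and $n\ge1$ there is a polynomial of degree at most $n$ within uniform distance $Cn^{-s}\|v\|_{C^s}$ of $v$. We call it a Jackson polynomial.
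\end{itemize}

\section{Convergence and upper bounds}

We first bound $x_d$ by any comparison function. Then we build comparison functions from \emph{trajectories}, by which we mean exact solutions of $\dot y=g(y,z)$, $y(-1)=y_0$ on $\overline\Omega$.

\begin{lem}[Comparison]\label{lem:comp}
A minimizer $x_d$ exists. If $\tilde x\in\cX_d$ satisfies $\|\tilde x\|_\cX\le B$ and $\tilde z\ge1/B$, then
\[
F(x_d)+\frac{r(x_d)}{2\omega}\le F(\tilde x)+\frac{r(\tilde x)}{2\omega}+C_B\,\omega .
\]
\end{lem}
\begin{pf}
Since $\log\zeta\le\zeta^2/4$ and $\tau\le\omega$, the second and fourth terms of \eqref{eq:method} sum to at least $\frac\omega4\|x\|_\cX^2$. So $F_{\omega,\tau}$ is coercive. It is lower semicontinuous on $\{x\in\cX_d:z\ge0\}$ by Fatou's lemma, hence has a minimizer. At $\tilde x$ the same two terms sum to at most $C_B\omega$. Now use $F_{\omega,\tau}(x_d)\le F_{\omega,\tau}(\tilde x)$.
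\end{pf}

Let $\hat x$ be a fixed trajectory whose control is a polynomial that is positive on $\overline\Omega$. Its state is analytic on $\overline\Omega$. By (P2), $\tilde x=\Pi_d\hat x$ converges to $\hat x$ exponentially in $C^1$. For $d\to\infty$ and $\omega\to0$ the lemma gives
\begin{align}
F(x_d)&\le F(\hat x)+o(1)+Ce^{L-cd},\label{eq:cost}\\
r(x_d)&\le C\big(\omega+e^{-cd}\big).\label{eq:res}
\end{align}
For the test problems we take $\hat x=(\bar y,\bar z)$, so \eqref{eq:res} holds uniformly in $z^\star\in\cZ$.

\begin{thm}[Convergence for subexponential penalties]\label{thm:conv}
Let \eqref{eq:ocp} have a global minimizer $x^\star$ with bounded control. Let $d\to\infty$ and $\omega\to0$. Then \eqref{eq:res} holds, so $r(x_d)\to0$. If $L=o(d)$, then $\limsup F(x_d)\le F(x^\star)$.
\end{thm}
\begin{pf}
Choose uniformly bounded polynomials, positive on $\overline\Omega$, that converge to $z^\star$ almost everywhere. By Gronwall's lemma their states eventually exist on $\overline\Omega$ and converge uniformly to $y^\star$. Their costs converge to $F(x^\star)$ by dominated convergence. Apply \eqref{eq:cost} and \eqref{eq:res} to each of these trajectories.
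\end{pf}

To obtain orders we let the trajectory depend on $d$ and $\omega$.

\begin{thm}[Upper bounds]\label{thm:upper}
Assume \eqref{eq:range}. Then:
\begin{itemize}
\item[(i)] $\err\le CN_2^{-s}$ for every polynomial $g$.
\item[(ii)] $\err\le CN_1^{-s}$ if $g$ is affine in $y$, or if the system is scalar with $\nu=1$.
\item[(iii)] $\err\le CN_0^{-s}$ if the system is scalar with $\nu=0$.
\end{itemize}
\end{thm}
\begin{pf}
In each case we choose an integer $n$ with $n+1\in\Theta(N_j)$. If $N_j$ is below a fixed constant, the claim follows from $\err\le1$. So we may assume that $n$ is large.

Put $\delta=10L/d\le10K$. It suffices to find a trajectory $\hat x$ with
\begin{equation}\label{eq:goal}
\|\hat z-z^\star\|_\infty\le Cn^{-s},\qquad
\hat x\text{ holomorphic and }|\hat x|\le Ce^{2L}\text{ on }E_\delta .
\end{equation}
Indeed, $\delta^{-3}\le d^3\le e^{L}$, so (P2) gives $\|\hat x-\Pi_d\hat x\|_{C^1}\le C\omega^2$. On $\overline\Omega$, the functions $\hat y$, $\dot{\hat y}$, $\hat z$ are uniformly bounded and $\hat z$ is uniformly positive. Hence $r(\Pi_d\hat x)\le C\omega^4$, and Lemma~\ref{lem:comp} yields
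\[
\|z_d-z^\star\|_{L^2}^2\le C(n^{-2s}+\omega)\le CN_j^{-2s}.
\]

(i) We may assume that $\delta$ is small, since otherwise $N_2$ is bounded. Let $n=\lfloor\log(1/\delta)/(2k\delta)\rfloor$. Let $\hat z$ be a Jackson polynomial of $z^\star$ of degree $n$, and let $\hat y$ be its state. By (P1), $|\hat z|\le C\delta^{-1/(2k)}$ on $E_\delta$. The function $Y(\theta)=\hat y(\cos\theta)$ solves
\[
Y'=-\sin\theta\ g\big(Y,\hat z(\cos\theta)\big).
\]
For real $\theta_0$, the right-hand side is bounded by $C\delta^{-1/2}$ on the complex set $|\theta-\theta_0|<\delta$, $|Y-Y(\theta_0)|\le1$. By the holomorphic Picard--Lindel\"of theorem, $Y$ extends to the disc of radius $\min\{\delta,\delta^{1/2}/C\}=\delta$ about $\theta_0$, with $|Y-Y(\theta_0)|\le1$. By the identity theorem these extensions form an even, $2\pi$-periodic function on $|\operatorname{Im}\theta|<\delta$. So $\hat y$ is holomorphic and bounded by $C$ on $E_\delta$, and \eqref{eq:goal} holds.

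(ii) Let $n=\lfloor\log d/(2k\delta)\rfloor$. If $g$ is affine in $y$, choose $\hat z$ as in (i). The state then solves a linear equation with polynomial coefficients bounded by $C\sqrt d$ on $E_\delta$. Gronwall's lemma on segments of length $C\delta$ starting in $\overline\Omega$ gives
\begin{equation}\label{eq:growth}
|\hat x|\le C\sqrt d\,\exp\big(C\delta\sqrt d\big)\le Ce^{2L}\qquad\text{on }E_\delta .
\end{equation}

If $\nu=1$, then $q(y)=\kappa(y-a)^m$ with $a$ real. Write $y^\star=a\pm e^{\varphi^\star}$, where $\varphi^\star$ is uniformly bounded in $C^{s+1}$. Let $\dot\varphi$ be a Jackson polynomial of $\dot\varphi^\star$ of degree $n$, with $\varphi(-1)=\varphi^\star(-1)$. Put
\[
\hat y=a\pm e^{\varphi},\qquad \hat z=\frac{\dot{\hat y}-p(\hat y)}{q(\hat y)} .
\]
Both functions are entire, and $\|\hat z-z^\star\|_\infty\le Cn^{-s}$. On $E_\delta$ we have $|\dot\varphi|\le C\sqrt d$ by (P1), hence $|\varphi|\le C+C\delta\sqrt d$. This gives \eqref{eq:growth} again.

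(iii) Let $n=\lfloor d/k\rfloor-1$. Let $\dot{\hat y}$ be a Jackson polynomial of $\dot y^\star$ of degree $n$, with $\hat y(-1)=y_0$. Put $\hat z=(\dot{\hat y}-p(\hat y))/q$. This trajectory lies in $\cX_d$ and satisfies $\|\hat z-z^\star\|_\infty\le Cn^{-s}$. So Lemma~\ref{lem:comp} applies to it directly.
\end{pf}

\section{The residual at complex times}

In this section we show that $x_d$ solves the differential equation approximately on an ellipse around each cell. Then we prove a general estimate for such solutions and apply it to the method.

\begin{lem}[Continuation of the residual]\label{lem:cont}
Let \eqref{eq:res} hold, let $L\ge4\log d$, and let $d$ be large. For each cell $T$, the polynomial $R$ that equals $\dot y_d-g(y_d,z_d)$ inside $T$ satisfies
\[
|R|\le1\quad\text{on }E_{\delta'}(T),\qquad \delta'=c\min\{L/d,1\}.
\]
\end{lem}
\begin{pf}
The degree of $R$ is at most $kd$. From (P1), \eqref{eq:res} and $d\le e^{L/4}$ we get
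\[
\|R\|_{L^\infty(T)}\le Cd\big(e^{-L/2}+e^{-cd}\big)\le e^{-c'\min\{L,d\}} .
\]
Passing to $E_{\delta'}(T)$ costs at most the factor $e^{kd\delta'}$.
\end{pf}

\paragraph{General estimate for rigid systems}
For a holomorphic map $y$ into $\PP^{n_y}$, let $y^\#$ be the length of its derivative in the Fubini--Study metric. We use two published results.
\begin{itemize}
\item \emph{Rescaling} (Zalcman \cite{Zal}, Brody \cite{Bro}). Let $u_j$ be holomorphic maps from the unit disc to $\PP^{n}$ with $u_j^\#(0)\to\infty$. Then there are points $\xi_j$ and positive numbers $\sigma_j\to0$ such that a subsequence of $u_j(\xi_j+\sigma_j\xi)$ converges, locally uniformly in $\xi\in\C$, to a non-constant holomorphic map.
\item \emph{Hyperbolic leaves} (Lins Neto \cite{LN94,LN00}; see also Glutsyuk \cite{Glu}). If a holomorphic foliation by curves of $\PP^n$ has degree at least two and only non-degenerate singularities, then the universal cover of each leaf is the unit disc.
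\end{itemize}
In case (R2), the fields $X_i$ define such a foliation, of degree $m$. The scalar case of the next theorem is a relative of the normality criteria in \cite{Lap,PZ}, and the proof follows the usual rescaling pattern.

\begin{thm}[Rigidity]\label{thm:rigid}
For every rigid system there is a constant $C_*$ with the following property. If $y,z$ are holomorphic on a disc $|t-t_0|<\rho$ with $\rho\le1$, and $|\dot y-g(y,z)|\le1$ there, then
\[
y^\#(t_0)\le C_*/\rho .
\]
No bound on $z$ is required.
\end{thm}
\begin{pf}
Otherwise there are $y_j,z_j$ on discs of radii $\rho_j\le1$, with residuals $|R_j|\le1$, such that $\rho_jy_j^\#\to\infty$ at the centres. Rescaling gives points $t_j$ and numbers $\sigma_j\to0$ such that, along a subsequence, $Y_j(\xi)=y_j(t_j+\sigma_j\xi)$ converges to a non-constant map $Y:\C\to\PP^{n_y}$. With $z_j$ and $R_j$ evaluated at $t_j+\sigma_j\xi$, we have
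\[
Y_j'=\sigma_jz_j\,q(Y_j)+\sigma_j\big(p(Y_j)+R_j\big).
\]
We claim that near each $\xi_0\in\C$, in a chart that contains $Y(\xi_0)$, this reads
\begin{equation}\label{eq:chart}
Y_j'=\zeta_j\,X_i(Y_j)+\cO(\sigma_j)
\end{equation}
with holomorphic scalar functions $\zeta_j$. In the chart $\C^{n_y}$ this is clear. In case (R1) no other chart is needed, because $Y$ omits $\infty$ by Hurwitz's theorem. In case (R2), affine vector fields are polynomial in every chart, so the term $p+R_j$ stays locally bounded. Thus \eqref{eq:chart} holds with $\zeta_j=\sigma_jz_j\,y_{j,[i]}^{m-1}$.

The zeros of $X_i$ are isolated and $Y$ is not constant. So some component of $X_i(Y)$ has no zero on some small circle about $\xi_0$. By \eqref{eq:chart}, the $\zeta_j$ converge uniformly on this circle. By the maximum principle they converge inside it, to a holomorphic function $\zeta$. Hence
\[
Y'=\zeta\,X_i(Y)\qquad\text{near }\xi_0 .
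\]
If $X_i(Y(\xi_0))=0$, uniqueness for this equation would make $Y$ constant. So $Y$ avoids the zeros of the $X_i$.

In case (R1), $Y$ is now an entire function that omits two values. It is constant by Picard's theorem. In case (R2), $Y$ maps $\C$ into one leaf and lifts to the unit disc. It is constant by Liouville's theorem. Both conclusions are contradictions.
\end{pf}

\paragraph{Threshold for convergence}
We apply this estimate to $x_d$. As in \cite{NK18}, the optimality gap is $\max\{0,F(x_d)-F(x^\star)\}$.

\begin{thm}[Sharp threshold]\label{thm:threshold}
Let the system be rigid. Let $f$ be convex in $z$, with $f\ge cz^2-C$. Let \eqref{eq:ocp} have a global minimizer $x^\star$ with bounded control. Assume that for each optimal state there is a cell on which it is not the restriction of an analytic function. Let $d\to\infty$ and $\omega\to0$. Then
\[
\liminf F(x_d)>F(x^\star)
\]
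along every subsequence with $\inf L/d>0$. Consequently, the optimality gap tends to zero if and only if $L=o(d)$.
\end{thm}
\begin{pf}
Suppose that $\inf L/d>0$ and $\lim F(x_d)\le F(x^\star)$ along a subsequence. By Theorem~\ref{thm:conv} and Lemma~\ref{lem:cont}, the residual of each cell is bounded by $1$ on an ellipse that does not depend on $d$. By Theorem~\ref{thm:rigid}, the polynomial pieces of $y_d$ are locally equicontinuous maps from these ellipses to $\PP^{n_y}$. We pass to a subsequence along which all pieces converge locally uniformly.

By Hurwitz's theorem, each limit either avoids the hyperplane at infinity or lies in it. We have $y_d(-1)\to y_0$, and $y_d$ is continuous. Induction over the cells shows that every limit avoids the hyperplane. So $y_d\to y$ in $C^1$ on each cell, and each piece of $y$ is analytic on a neighbourhood of its cell.

By coercivity, a subsequence of $z_d$ converges weakly in $L^2$ to some $z\ge0$. Since $r(x_d)\to0$ and $g$ is affine in $z$, the pair $(y,z)$ is feasible. Since $f$ is non-negative, continuous and convex in $z$, the functional $F$ is lower semicontinuous along this sequence. Thus $F(y,z)\le F(x^\star)$, and $y$ is an optimal state. This contradicts the assumption. The last statement now follows with Theorem~\ref{thm:conv}.
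\end{pf}

An example with polynomial data is
\[
\min\int_{-1}^1(z-t)^2\dd t\quad\text{s.t.}\quad \dot y=(1+y^2)z,\quad y(-1)=0,\quad z\ge0 .
\]
Its unique solution is $z^\star=\max\{t,0\}$, $y^\star=\tan\big((z^\star)^2/2\big)$. Suppose that $0$ is not a mesh point and $h<1$. With $\omega=h^{d/2}$, the optimality gap stays above a positive constant for all large $d$. With $\omega=e^{-\sqrt d}$ it tends to zero.

Smoothness of the solution does not prevent this. For the same dynamics, track a small positive $C^\infty$ control that is nowhere analytic. Then the rule $\omega=h^{d/2}$ fails on every fixed mesh with $h<1$.

\section{Lower bounds and sharp orders}

We return to the test problems and assume \eqref{eq:range}. Fix a cell $T$, and let $I$ be its middle half. At complex times, $y_d$ and $z_d$ denote the polynomial pieces that belong to $T$. In this section
\[
\delta=c_0L/d,\qquad Q=\{t\in\C:\operatorname{dist}(t,I)<\delta\},\qquad \psi_M(t)=\sin\big(M(t+1)\big).
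\]
We fix $c_0>0$ so small that $\delta\le1$, that $Q\cap\R\subset T$, and that $\overline Q$ lies in the ellipse of Lemma~\ref{lem:cont}. Then $|R|\le1$ on $Q$. The set $Q$ is convex and has area at most $C\delta$.

\paragraph{Two estimates on the real line}
The first estimate is stability. For a single-input system, as long as $|y_d-y^\star|\le1$, we have
\[
|\dot y_d-\dot y^\star|\le C|y_d-y^\star|+C|z_d-z^\star|+|\dot y_d-g(y_d,z_d)| .
\]
By Gronwall's lemma there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:stab}
\varepsilon:=\|z_d-z^\star\|_{L^2}+r(x_d)^{1/2}\le\varepsilon_0
\quad\Longrightarrow\quad\|y_d-y^\star\|_{H^1}\le C\varepsilon .
\end{equation}
We take $\varepsilon_0$ so small that $y_d$ then stays in a fixed compact set on which $q\ne0$.

The second estimate concerns real polynomials $v$ of degree at most $n$. There are constants $c_1>0$ and $C_1\ge1$, depending only on $I$, such that
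\begin{equation}\label{eq:osc}
\|v-\psi_M\|_{L^2(I)}\ge c_1\qquad\text{for }M=C_1(n+1).
\end{equation}
Indeed, for large $C_1$ the interval $I$ contains at least $M|I|/(4\pi)\ge2n$ disjoint periods of $\psi_M$. The polynomial changes sign in at most $n$ of them. Each of the others contributes at least $\pi/(2M)$ to the squared norm.

\paragraph{Systems with no zero and rigid systems}
For both classes we use
\begin{equation}\label{eq:test}
z^\star=\bar z+\varrho M^{-s}\psi_M\in\cZ,\qquad M=C_1(n+1).
\end{equation}
Taking $n=d$ in \eqref{eq:osc} gives $\err\ge cN_0^{-s}$ at once.

\begin{lem}[Lower bound for rigid systems]\label{lem:low2}
If the system is rigid, then $\err\ge cN_2^{-s}$.
\end{lem}
\begin{pf}
Use \eqref{eq:test} with $n=\lceil A\delta^{-1}\log(2+1/\delta)\rceil$, where $A\ge1$ is chosen below. If $\|z_d-z^\star\|_{L^2}>\varepsilon_0/2$, we are done because $N_2\ge c$. Otherwise \eqref{eq:stab} applies for large $d$.

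Theorem~\ref{thm:rigid} gives $y_d^\#\le2C_*/\delta$ within distance $\delta/2$ of $I$. Therefore, on an ellipse $E_{c_2\delta}(I)$ with a small constant $c_2$, the values of $y_d$ stay in a fixed compact subset of $\C^{n_y}$ on which $q\ne0$. There $|\dot y_d|\le C/\delta$, and
\[
|z_d|=\frac{|\dot y_d-p(y_d)-R|}{|q(y_d)|}\le\frac C\delta .
\]
By (P2),
\[
\|z_d-\Pi_nz_d\|_{L^2(I)}\le C(2+1/\delta)^{4-c_2A/2}.
\]
We also have $M\le CA(2+1/\delta)^2$, and none of these constants depends on $A$. So for a large fixed $A$, the right-hand side is at most $c_1\varrho M^{-s}/2$. By \eqref{eq:osc}, $\|\Pi_nz_d-z^\star\|_{L^2(I)}\ge c_1\varrho M^{-s}$. The triangle inequality and $M\le CN_2$ give the claim.
\end{pf}

\paragraph{Systems with one zero}
Here Theorem~\ref{thm:rigid} is not available. We will show that each oscillation of the state creates its own region in $Q$ where the state must grow. One of these regions is narrow, and the growth in it is too fast for a polynomial of degree $d$. Two general lemmas prepare this argument. The first keeps the regions apart.

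\begin{lem}[No enclosed zeros]\label{lem:island}
Let $w,\beta,\gamma$ be holomorphic on $Q$, with
\[
w'=\beta+\gamma w,\qquad \int_Q|\beta|^2<\frac\pi4 ,
\]
where the integral is with respect to area. Let $U$ be a domain with $\overline U\subset Q$ and $|w|>1/2$ on $\partial U$. Then $w$ has no zero in $U$.
\end{lem}
\begin{pf}
Suppose that $w$ has a zero in $U$. Choose $\lambda$ strictly between $1/2$ and $\min_{\partial U}|w|$ that is not the modulus of a critical value of $w$. Let $G$ be the component of $U\cap\{|w|<\lambda\}$ that contains the zero. Its boundary is smooth, and $|w|=\lambda$ there. The map $w$ from $G$ to the disc of radius $\lambda$ is proper, hence onto. So $\int_G|w'|^2\ge\pi/4$. The theorems of Stokes and Cauchy give
\[
\int_G\overline{w'}\,w\gamma=\frac1{2i}\oint_{\partial G}\overline w\,w\gamma\dd t
=\frac{\lambda^2}{2i}\oint_{\partial G}\gamma\dd t=0 .
\]
Thus $\int_G|w'|^2=\int_G\overline{w'}\beta$. By the Cauchy--Schwarz inequality, $\int_G|\beta|^2\ge\int_G|w'|^2\ge\pi/4$. This contradicts the assumption.
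\end{pf}

The second lemma is a classical type of growth estimate. We include the proof, which is Domar's doubling argument \cite{Dom}.

\begin{lem}[Growth on a set of small area]\label{lem:domar}
Let $v$ be continuous and subharmonic on the disc $|t-t_0|<\delta$, with $0\le v\le V$ and $v(t_0)>0$. If $\{v>0\}$ has area at most $S$, then
\[
\delta^2\le2S\Big(1+\log_2\frac V{v(t_0)}\Big).
\]
\end{lem}
\begin{pf}
We may assume $v(t_0)=1$ and, by taking a limit of smaller discs, that $v$ is continuous on the closed disc. Let $2^J\le\max v<2^{J+1}$. For $0\le j\le J$, let $\xi_j$ be a point nearest to $t_0$ with $v(\xi_j)=2^j$. Put $\rho_j=|\xi_j-t_0|$ and $\rho_{J+1}=\delta$.

On the disc of radius $\rho_{j+1}-\rho_j$ about $\xi_j$ we have $v\le2^{j+1}$. By the mean value inequality, $v>2^{j-1}$ on at least one third of this disc. Hence
\[
\frac\pi3(\rho_{j+1}-\rho_j)^2\le\operatorname{area}\{2^{j-1}<v\le2^{j+1}\}.
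\]
Each point lies in at most two of these sets. The Cauchy--Schwarz inequality gives $\delta^2\le(J+1)\,6S/\pi$, and $J\le\log_2V$.
\end{pf}

\begin{lem}[Lower bound for one zero]\label{lem:low1}
If the system is scalar with $\nu=1$, then $\err\ge cN_1^{-s}$.
\end{lem}
\begin{pf}
\emph{Step 1: normalization.} Let $a$ be the zero of $q$. The function $\bar y-a$ is holomorphic and bounded away from zero on a fixed complex neighbourhood of $I$. We decrease $c_0$ so that this neighbourhood contains $\overline Q$. Both $q(y)$ and $p(y)-p(a)$ are divisible by $y-a$. Therefore
\[
w=\frac{y_d-a}{\bar y-a}\qquad\text{satisfies}\qquad
w'=\beta+\gamma w,\quad\beta=\frac{p(a)+R}{\bar y-a},
\]
with a holomorphic $\gamma$. Here $|\beta|\le C$, and the area of $Q$ is at most $Cc_0K$. After a last decrease of $c_0$, Lemma~\ref{lem:island} applies to $w$.

\emph{Step 2: the test problem.} Let $M=A\delta^{-1}\log d$, where $A\ge1$ is chosen at the end. Then $\log d\le M\le CAd$. No constant $c,C$ below depends on $A$. Put $\eta=c_3M^{-s-1}$ and
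\[
y^\star=a+(\bar y-a)e^{\eta\psi_M},\qquad z^\star=\frac{\dot y^\star-p(y^\star)}{q(y^\star)} .
\]
The $C^{s+1}$-norm of $\eta\psi_M$ is at most $c_3$, and $\psi_M(-1)=0$. So for a small fixed $c_3>0$ this is a trajectory with $z^\star\in\cZ$.

Suppose that $\|z_d-z^\star\|_{L^2}\le\vartheta M^{-s}$, for a small constant $\vartheta>0$ chosen below. By \eqref{eq:range} and \eqref{eq:res}, also $r(x_d)^{1/2}\le Cd^{-2s}\le\vartheta M^{-s}$ for large $d$. By \eqref{eq:stab}, $w$ is positive on $I$, and $u=\log w$ satisfies
\[
\|u\|_{L^\infty(I)}<\log2,\qquad \int_I|u'-\eta\psi_M'|\dd t\le C\vartheta M\eta .
\]
The interval $I$ contains at least $M|I|/(4\pi)$ periods $(t_j^-,t_j^+)$ between consecutive minima of $\psi_M$. Let $t_j$ be their midpoints. At most $C\vartheta M$ periods contribute more than $\eta$ to the integral. We fix $\vartheta$, independently of $A$, so that at least $M|I|/(8\pi)$ periods remain, and we keep only these. For each of them
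\[
\lambda_j:=u(t_j)-\eta\ \ge\ u(t_j^\pm)\ >\ -\log2 .
\]

\emph{Step 3: disjoint regions.} Let $G_j$ be the component of $\{t\in Q:\log|w(t)|>\lambda_j\}$ that contains $t_j$. It is invariant under complex conjugation and does not contain $t_j^\pm$. We claim that
\begin{equation}\label{eq:trace}
G_j\cap\R\subset(t_j^-,t_j^+).
\end{equation}
Suppose that $G_j$ contains a real point to the right of $t_j^+$; the other side is treated in the same way. By symmetry, this point is joined to $t_j$ by a path in $G_j$ that lies in the closed upper half-plane. The path and its mirror image form a closed curve that winds once around $t_j^+$.

Let $U$ be the component of the complement of this curve that contains $t_j^+$. Then $U$ is bounded, $\overline U\subset Q$ by convexity, and $|w|>e^{\lambda_j}>1/2$ on $\partial U$. By Lemma~\ref{lem:island}, $w$ has no zero in $U$. The minimum principle gives $u(t_j^+)>\lambda_j$, which is false. This proves \eqref{eq:trace}.

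If $G_i$ meets $G_j$ and $\lambda_i\ge\lambda_j$, then $G_i\subset G_j$. So $t_i\in G_j$, and \eqref{eq:trace} forces $i=j$. Hence the $G_j$ are pairwise disjoint.

\emph{Step 4: growth.} One of the $G_j$ has area at most $C\delta/M$. Put $v=\log|w|-\lambda_j$ on this $G_j$, and $v=0$ elsewhere in $Q$. This function is continuous and subharmonic, with $v(t_j)=\eta$. Since $y_d$ is bounded on $T$, (P1) gives $v\le Cd$. Lemma~\ref{lem:domar} on the disc $|t-t_j|<\delta$ yields
\[
A\log d=\delta M\le C\Big(1+\log\frac{Cd}\eta\Big)\le C(\log d+\log A).
\]
For a large fixed $A$ this fails for all $d\ge3$. Therefore $\|z_d-z^\star\|_{L^2}>\vartheta M^{-s}$ for large $d$, and $M=AN_1/c_0$.
\end{pf}

Together with Theorem~\ref{thm:upper}, the three lower bounds prove our main result.

\begin{thm}[Sharp orders]\label{thm:main}
Consider the test problems of Section~2 on fixed meshes. Let $d$ be sufficiently large, $0<\tau\le\omega$, and $e^{-Kd}\le\omega\le d^{-4s}$. For every scalar system,
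\[
\err\in\Theta\big(N_{\min\{\nu,2\}}^{-s}\big).
\]
For every system of class \textup{(R2)}, $\err\in\Theta(N_2^{-s})$.

In particular, let $h<1$ be fixed, $\omega=h^{d/2}$ and $\tau=h^d$. Then $\err$ has the exact order $d^{-s}$ if $\nu=0$, $(\log d)^{-s}$ if $\nu=1$, and $1$ if the system is rigid.
\end{thm}

The lower bounds use no property of $x_d$ other than $x_d\in\cX_d$ and \eqref{eq:res}. They therefore hold for every method whose output has these two properties. This includes methods that impose $r(x)\le\omega$ as a constraint, and local minimizers of \eqref{eq:method} that satisfy \eqref{eq:res}.

\section{Conclusion}

For scalar control-affine polynomial systems we determined how much resolution a small residual costs on a fixed mesh. In the range \eqref{eq:range}, the choice $L\in\Theta(\log d)$ gives the order $d^{-s}$ on the test problems for every polynomial system. As soon as $q$ has a complex zero, any asymptotically stronger penalty loses this order. With two distinct zeros, exponentially small $\omega$ loses convergence.

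Two questions remain. First, \cite{N17} proposes a Gauss rule with $2d$ points per cell for the implementation. This rule is not exact for $r$ when the system is rigid, and we do not know whether the under-integrated method locks. Second, in higher dimensions our lower bounds need a single input and an affine drift. A classification of general polynomial systems by their effective degree is open.

\end{document}
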